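\documentclass{article}
\usepackage[small,compact]{titlesec}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\bH{\mathbf{H}}
\def\bS{\mathbf{S}}
\def\bP{\mathbf{P}}
\def\bU{\mathbf{U}}
\def\bC{\mathbf{C}}
\def\bPi{\boldsymbol{\Pi}}
\def\one{\mathbf{1}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{center}
\textbf{\Large Euclid's Algorithm and the Worst-Case Condition Number of Entropic Optimal Transport}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Differentiating entropic optimal transport (EOT) between clouds of $M\le N$ equally weighted points requires solving a linear system. For $M=N$, its condition number can grow exponentially as the regularization vanishes. We determine the largest condition number over all clouds, dimensions and regularization strengths, as a function of $(M,N)$. It is finite exactly when $M$ and $N$ are coprime. It then equals $(M+N)^2\Lambda$ up to an additive error of at most $2$, where $\Lambda$ is an explicit eigenvalue depending only on $M$ and $N\bmod M$. We prove that $\Lambda\ge\frac12$, with equality exactly when $N\equiv\pm1\pmod M$. Up to an absolute additive constant, $\Lambda$ lies between $\frac2{\pi^2}\log\frac Mr$ and $\frac14\log\frac Mr$, where $r$ is the last remainder larger than $1$ in Euclid's algorithm. Both constants are sharp, and we obtain a two-term expansion for almost all residues. When $\gcd(M,N)=g>1$, only $g-1$ positive eigenvalues can degenerate, and the others are controlled by the ratio $N/M$ alone. As an application, for coprime sizes the Sinkhorn algorithm reaches accuracy $\delta$ in $O(MN\|\bC\|_\infty/\epsilon+MN\Lambda\log\frac1\delta)$ steps, so that its linear rate depends on neither the cost $\bC$ nor the regularization $\epsilon$.
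\end{abstract}

\section{Introduction}

Second-order methods for shuffled regression and point cloud registration use the Hessian of the EOT distance between a source cloud $\{\mathbf y_i\}_{i=1}^M$ and a target cloud $\{\mathbf y_j^*\}_{j=1}^N$. Li, Lu, Tao and Ye \cite{LLTY} express this Hessian through the pseudo-inverse of
\begin{equation}\label{eq:H}
\bH(\bPi)=\begin{bmatrix}\diag(\bPi\one_N)&\bPi\\ \bPi^\top&\diag(\bPi^\top\one_M)\end{bmatrix}
\end{equation}
at the optimal coupling $\bPi=\bPi^*$. This matrix is positive semidefinite and annihilates $(\one_M,-\one_N)$. With its eigenvalues in descending order, its condition number is therefore defined as $\kappa=\lambda_1/\lambda_{M+N-1}$.

For uniform weights and arbitrary sizes, \cite{LLTY} relates $\kappa$ to the singular values of $\bPi$. It then exhibits severe ill-conditioning: $50$ equally spaced points on a circle, transported to themselves with $\epsilon=10^{-4}$, are reported to give $\kappa>10^{70}$. The remedies in use are spectral truncation \cite{LLTY} and damping \cite{Flash}.

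Every ill-conditioned example in \cite{LLTY} has $M=N$. This suggests the question studied here: \emph{how ill-conditioned can $\bH$ be, given only the sizes of the two clouds?} Throughout, the weights are uniform and $2\le M\le N$. We set
\[
\kappa_{\max}(M,N)=\sup\kappa\big(\bH(\bPi^*)\big),
\]
where the supremum runs over all clouds of these sizes, in all dimensions, and over all $\epsilon>0$.

The answer is arithmetic. If one source point is deleted from the example above, the condition number falls below $4900$. It stays there for every $\epsilon$ and every position of the points. More generally,
\[
\kappa_{\max}(M,M+1)\sim2M^2,\qquad
\kappa_{\max}(M,M+2)\ \begin{cases}\sim M^2\log M,&M\text{ odd},\\ =\infty,&M\text{ even}.\end{cases}
\]
That coprimality decides finiteness follows easily from a classical fact about transportation polytopes (Section~\ref{sec:prev}). The contributions of this paper are quantitative.

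\begin{itemize}
\item \emph{The worst case and its asymptotics.} For coprime sizes, $\kappa_{\max}$ is within $2$ of $(M+N)^2\Lambda$ for an explicit eigenvalue $\Lambda$ (Theorem~\ref{thm:worst}). The best sizes are $N\equiv\pm1\pmod M$, where $\Lambda=\frac12$ (Theorem~\ref{thm:pm1}). Euclid's algorithm determines $\Lambda$ up to a bounded error (Theorem~\ref{thm:euclid}). For almost all invertible residues $N$, with $aN\equiv1\pmod M$ and $0<a<M$,
\[
\Lambda=\frac2{\pi^2}\Big(\log\Big(2M\sin\frac{\pi a}M\Big)+\gamma\Big)+o(1),
\]
where $\gamma$ is Euler's constant (Theorem~\ref{thm:typical}).

\item \emph{What truncation has to remove.} Let $M=gm$ and $N=gn$ with $m,n$ coprime. After the kernel and $g-1$ further eigenvalues are removed, the condition number is $O((m+n)^2\log 2m)$, uniformly in $g$. The number $g-1$ is optimal, and so is this order when $m\ge2$ and $g$ is large (Theorem~\ref{thm:gcd}).

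\item \emph{A cost-independent rate for the Sinkhorn algorithm.} For coprime sizes, the bounds survive early stopping up to the sharp marginal error $2/(MN)$. Below that error, every Sinkhorn step contracts by a factor that does not involve the cost or $\epsilon$ (Theorem~\ref{thm:sinkhorn}).
\end{itemize}

\subsection{Outline}
Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:worst} identifies the worst coupling, and Section~\ref{sec:arith} computes its asymptotics. Section~\ref{sec:gcd} treats sizes with a common factor, and Section~\ref{sec:sinkhorn} contains the application. One summation lemma is proved in the appendix.

\section{Entropic Couplings and the H-matrix}\label{sec:background}

\subsection{Relaxation times}
Let $\mu=\one_M/M$ and $\nu=\one_N/N$. Let $\bU$ be the polytope of nonnegative $M\times N$ matrices with these marginals. For a cost matrix $\bC$, by default $C_{ij}=\|\mathbf y_i-\mathbf y_j^*\|^2$, the EOT coupling $\bPi^*$ minimizes $\langle\bC,\bPi\rangle+\epsilon\KL(\bPi,\mu\otimes\nu)$ over $\bU$. It is the unique element of $\bU$ of the form $\exp(u_i+v_j-C_{ij}/\epsilon)$. If the unregularized problem has a unique solution, then $\bPi^*$ converges to it as $\epsilon\to0$.

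Every positive $\bPi\in\bU$ is an EOT coupling: let the $\mathbf y_i$ be the standard basis of $\R^M$ and take $(\mathbf y_j^*)_i=\frac\epsilon2\log\Pi_{ij}$. By continuity, the worst case over clouds is the worst case over $\bU$.

For $\bPi\in\bU$ with singular values $(MN)^{-1/2}=\sigma_1\ge\dots\ge\sigma_M$, define the \emph{relaxation times}
\[
\tau_k(\bPi)=\frac1{1-MN\sigma_{k+1}^2}\in[1,\infty],\qquad 1\le k\le M-1 .
\]
By \cite[Section 4.2]{LLTY}, the spectrum of $\bH(\bPi)$ consists of $N-M$ copies of $1/N$ and the two roots of $(\lambda-\frac1M)(\lambda-\frac1N)=\sigma_j^2$ for each $j$. (The rank assumption made there is removed by continuity.) Thus $\lambda_1=\frac1M+\frac1N$, and the $M$ smaller roots are the $M$ smallest eigenvalues.

For $j=k+1$ the equation reads $\lambda(\lambda_1-\lambda)=1/(MN\tau_k)$. Hence the ratio $\kappa_k=\lambda_1/\lambda_{M+N-k}\ge2$ satisfies
\begin{equation}\label{eq:kappatau}
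\frac{(M+N)^2}{MN}\,\tau_k=\kappa_k+1+\frac1{\kappa_k-1}.
\end{equation}
In particular, $\kappa=\kappa_1$ is an increasing function of $\tau_1$.

\subsection{Previous bounds on conditioning and convergence}\label{sec:prev}
The asymptotic rate of a full Sinkhorn iteration is $1-1/\tau_1(\bPi^*)$ \cite{Knight,QGGU}, so convergence rates and condition numbers are closely linked. Hilbert's projective metric gives a bound exponential in $\|\bC\|_\infty/\epsilon$ \cite{FL}. Linear rates polynomial in $\epsilon$ are known when one marginal has a regular density \cite{CDV}, which excludes two finite clouds. For general discrete problems there is the sublinear count $O((\|\bC\|_\infty/\epsilon+\log N)/\delta)$ of \cite{DGK}; see \cite{Wang} for a recent study of the dynamics at small $\epsilon$. The two-sided estimate of $\kappa$ in \cite{LLTY} is in terms of the gap $\sigma_1^2-\sigma_2^2$, which is the quantity bounded here.

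It is classical that $\bU$ is a nondegenerate polytope exactly when $\gcd(M,N)=1$ \cite{KW,Bolker}. Every coupling then has connected support, and compactness gives $\kappa_{\max}<\infty$. Combining integrality with Fiedler's minimum-cut bound \cite{Fiedler} gives $\tau_1=O(M^2N)$. We show that the true worst case lies between $MN/2$ and $(\frac14+o(1))MN\log M$, and we locate it for each pair of sizes. We know of no earlier determination of its order.

Several tools are borrowed. The sorting argument of Section~\ref{sec:worst} is in the spirit of \cite{Fiedler}, and the extremality of the monotone coupling can also be read from the Hardy--Littlewood rearrangement inequality. The appendix uses the Denjoy--Koksma inequality and Ostrowski's decomposition; related sums are studied in \cite{BHV}. Counting eigenvalues through the diagonal of a spectral projection follows \cite{LOG}. Deducing the contraction of a divergence from that of quadratic ones is an idea found in \cite{CRS}.

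\section{The Worst Coupling}\label{sec:worst}

\subsection{A cut inequality}
For $\bPi\in\bU$, put $\bS=\frac NM\mathbf I-N^2\bPi\bPi^\top$. Its rows sum to zero, so it is the Laplacian of a graph on $\{1,\dots,M\}$ with edge weights $N^2(\bPi\bPi^\top)_{ii'}$. Its eigenvalues are
\begin{equation}\label{eq:s}
0=s_0\le s_1\le\dots\le s_{M-1},\qquad s_k=\frac N{M\tau_k}\quad(k\ge1).
\end{equation}
Write $\cE(f)=f^\top\bS f$, and let $\cut(A)=\cE(\one_A)$ be the total weight of the edges leaving $A$. With $\{x\}$ the fractional part, set
\[
c_i=\Big\{\frac{iN}M\Big\}\Big(1-\Big\{\frac{iN}M\Big\}\Big).
\]

\begin{lemma}\label{lem:cut}
\textup{(a)} For every $\bPi\in\bU$ and every set $A$ of rows, $\cut(A)\ge c_{|A|}$.

\textup{(b)} On any weighted graph, order the vertices so that the values of $f$ are $f_{(1)}\ge f_{(2)}\ge\cdots$, and let $A_i$ consist of the first $i$ vertices. Then
\begin{equation}\label{eq:sort}
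\cE(f)\ge\sum_i\cut(A_i)\,(f_{(i)}-f_{(i+1)})^2 .
\end{equation}
Consequently, if $\cut(A_i)>0$ for all $i<l$, then
\begin{equation}\label{eq:osc}
(f_{(1)}-f_{(l)})^2\le\cE(f)\sum_{i<l}\frac1{\cut(A_i)} .
\end{equation}
\end{lemma}

\begin{proof}
(a) The numbers $p_j=N\sum_{i\in A}\Pi_{ij}$ lie in $[0,1]$ and have sum $|A|N/M$, and $\cut(A)=\sum_jp_j(1-p_j)$. On this slice of the cube, the concave function $\sum_jp_j(1-p_j)$ is minimized at an extreme point. Such a point has at most one non-integer coordinate, which equals $\{|A|N/M\}$.

(b) The increment of $f$ along an edge is a sum of consecutive nonnegative gaps $f_{(i)}-f_{(i+1)}$. Its square is at least the sum of their squares, and summing over edges gives \eqref{eq:sort}. The Cauchy--Schwarz inequality gives \eqref{eq:osc}.
\end{proof}

\subsection{The monotone coupling is extremal}
Let $\bPi^\uparrow\in\bU$ be the monotone coupling: $\Pi^\uparrow_{ij}$ is the length of $[\frac{i-1}M,\frac iM]\cap[\frac{j-1}N,\frac jN]$. For coprime $M,N$, let $a\in\{1,\dots,M-1\}$ solve $aN\equiv1\pmod M$, and put $\xi=a/M$. We extend functions $u\in H_0^1(0,1)$ periodically and define
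\begin{equation}\label{eq:Lambda}
Q(u)=\sum_{k=1}^{M-1}\frac{u(k\xi)^2+u(-k\xi)^2}k,\qquad
\Lambda=\Lambda(M,N)=\max_{\|u'\|_2=1}Q(u).
\end{equation}

\begin{theorem}[\textbf{The exact worst case}]\label{thm:worst}
Every $\bPi\in\bU$ satisfies $\tau_1(\bPi)\le\tau_1(\bPi^\uparrow)$. If $\gcd(M,N)>1$, then $\kappa_{\max}=\infty$. If $\gcd(M,N)=1$, then
\[
\tau_1(\bPi^\uparrow)=MN\Lambda,\qquad
(M+N)^2\Lambda-2\le\kappa_{\max}<(M+N)^2\Lambda-1 .
\]
In both cases, any two clouds on the real line, each with distinct points, satisfy $\kappa(\bH(\bPi^*))\to\kappa_{\max}$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
Since $N\ge M$, each column of $\bPi^\uparrow$ charges at most two rows, and these are consecutive. The point $i/M$ divides a column interval in the proportions $\{iN/M\}$ and $1-\{iN/M\}$. The graph of $\bPi^\uparrow$ is therefore the path with weights $c_1,\dots,c_{M-1}$.

By Lemma~\ref{lem:cut}, the energy of $f$ for $\bPi$ is at least the energy of the sorted vector for $\bPi^\uparrow$. Sorting preserves the mean and the norm. Hence $s_1(\bPi)\ge s_1(\bPi^\uparrow)$, which is the first claim. The path is disconnected exactly when some $c_i$ with $0<i<M$ vanishes, that is, when $\gcd(M,N)>1$.

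Suppose that the sizes are coprime. The path Laplacian is $D^\top\diag(c)D$, where $D$ is the $(M-1)\times M$ difference matrix. Its nonzero eigenvalues are those of $\diag(c)DD^\top$, so
\begin{equation}\label{eq:dual}
\frac1{s_1(\bPi^\uparrow)}=\max_{u_0=u_M=0}\frac{\sum_{i=1}^{M-1}u_i^2/c_i}{\sum_{i=0}^{M-1}(u_{i+1}-u_i)^2}.
\end{equation}
If $i\equiv ka\pmod M$ with $0<k<M$, then $1/c_i=M/k+M/(M-k)$. With $u_i=u(i/M)$, the numerator is thus $MQ(u)$. The denominator is at most $\|u'\|_2^2/M$, with equality for the piecewise linear interpolant. Therefore $1/s_1=M^2\Lambda$, and the formulas follow from \eqref{eq:s} and \eqref{eq:kappatau}.

For sorted distinct points on the line, $\bPi^\uparrow$ is the unique unregularized optimizer. This proves the last assertion.
\end{proof}

\subsection{The best sizes}
When $N\equiv\pm1\pmod M$, the whole spectrum of the worst coupling is explicit. Moreover, all vertices of $\bU$ then have the same mean relaxation time.

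\begin{theorem}[\textbf{Sizes $N\equiv\pm1$}]\label{thm:pm1}
For coprime sizes, $\Lambda\ge\frac12$, with equality if and only if $N\equiv\pm1\pmod M$. In that case:
\begin{itemize}
\item[(a)] $\tau_k(\bPi^\uparrow)=\dfrac{MN}{k(k+1)}$ for $1\le k\le M-1$;
\item[(b)] every $\bPi\in\bU$ satisfies $\frac1{M-1}\sum_k\tau_k(\bPi)\le N$, with equality at every vertex of $\bU$.
\end{itemize}
\end{theorem}

By (b), for these sizes the mean relaxation time of $\bPi^*$ tends to exactly $N$ as $\epsilon\to0$ whenever the unregularized optimizer is unique. This holds in any dimension and for any cost.

\begin{proof}
\textbf{Part (a).} Here $c_i=i(M-i)/M^2$ for $0\le i\le M$, and $(\bS f)_i=c_i(f_i-f_{i+1})+c_{i-1}(f_i-f_{i-1})$. This operator maps $i^k$ to $k(k+1)M^{-2}i^k$ plus a polynomial of lower degree; it is the classical operator of the discrete Chebyshev polynomials. Hence $s_k=k(k+1)/M^2$, which gives (a) and $\Lambda=\frac12$. The eigenvector $f$ for $s_1$ is affine in $i$, so the maximizer $\diag(c)Df$ in \eqref{eq:dual} is proportional to $u_i=i(M-i)$.

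\textbf{The lower bound.} Use this same $u$ in \eqref{eq:dual} for any $N$ coprime to $M$. The numbers $1/c_i$ are a permutation of the numbers $M^2/u_i$. By the rearrangement inequality, $\sum_iu_i^2/c_i$ is smallest exactly when $c_i=u_i/M^2$ for all $i$. At $i=1$ this forces $N\equiv\pm1$. Thus $\Lambda>\frac12$ in all other cases.

\textbf{Part (b).} View $\bPi$ as a bipartite electrical network with conductances $\Pi_{ij}$. Then $\bS/N$ is the Schur complement of its Laplacian onto the rows. If $R(i,i')$ denotes effective resistance in this network, it follows that
\[
\sum_k\tau_k=\frac NM\operatorname{tr}\bS^\dagger=\frac1{M^2}\sum_{i<i'}R(i,i').
\]
The support of a vertex of $\bU$ is a forest. It is connected by Theorem~\ref{thm:worst}, so it is a tree with $M+N-1$ edges.

Delete an edge $e$, and suppose that the component of its row endpoint has $i_e$ rows and $j_e$ columns. Mass balance gives $w_e:=MN\Pi_e=i_eN-j_eM$. Both $i_e$ and $w_e$ lie in $\{1,\dots,M\}$, and $w_e\equiv\pm i_e\pmod M$. Hence $i_e(M-i_e)=w_e(M-w_e)$. Since $\sum_ew_e=MN$,
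\[
\sum_k\tau_k=\sum_e\frac{i_e(M-i_e)}{M^2\Pi_e}=\frac NM\sum_e(M-w_e)=N(M-1).
\]
Finally, $\bS$ is a matrix-concave function of $\bPi$, and the trace of the inverse on $\one^\perp$ is convex and decreasing. So $\sum_k\tau_k$ is convex on $\bU$, and the inequality follows.
\end{proof}

\begin{example}[One point fewer]
For $(M,N)=(49,50)$ we obtain $\kappa_{\max}<99^2/2-1<4900$. The algorithm of \cite{LLTY} discards eigenvalues below $10^{-10}\lambda_1$. If $N\equiv\pm1\pmod M$ and $M+N\le141{,}000$, this rule never discards a positive eigenvalue of $\bH(\bPi^*)$.
\end{example}

\section{Asymptotics through Euclid's Algorithm}\label{sec:arith}

In this section $M$ and $N$ are coprime, and all implied constants are absolute. Run Euclid's algorithm,
\[
r_0=M,\qquad r_1=N\bmod M,\qquad r_{j+1}=r_{j-1}\bmod r_j,
\]
until $r_J=1$. Let $r=r_{J-1}$ be the last term larger than $1$. For a $1$-periodic function, write $\langle\phi\rangle_q=\frac1q\sum_{l=0}^{q-1}\phi(l/q)$.

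Both theorems below rest on the following lemma, whose proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:sum}
If $u\in H_0^1(0,1)$ and $\|u'\|_2=1$, then
\[
Q(u)=2\sum_{j=1}^J\log\frac{r_{j-1}}{r_j}\,\langle u^2\rangle_{r_j}+O(1).
\]
\end{lemma}

\subsection{All coprime sizes}
For $q\ge2$, put $\omega_q=\big(2q^2\sin^2\frac\pi{2q}\big)^{-1}$. These numbers decrease from $\omega_2=\frac14$ to the limit $\frac2{\pi^2}\approx0.203$.

\begin{theorem}[\textbf{Euclid's algorithm determines $\Lambda$}]\label{thm:euclid}
For all coprime sizes,
\begin{equation}\label{eq:euclid}
\Lambda=\max_{\substack{u\in H^1_0(0,1)\\ \|u'\|_2=1}}\ 2\sum_{j=1}^{J-1}\log\frac{r_{j-1}}{r_j}\,\langle u^2\rangle_{r_j}+O(1).
\end{equation}
In particular,
\begin{equation}\label{eq:twosided}
\frac2{\pi^2}\log\frac Mr-O(1)\le\Lambda\le\omega_r\log\frac Mr+O(1).
\end{equation}
If $N\bmod M=q\ge2$, then $\Lambda=\omega_q\log M+O(\log q)$.
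\end{theorem}

The last statement shows that both constants $\frac14$ and $\frac2{\pi^2}$ are sharp.

\begin{proof}
The term $j=J$ in Lemma~\ref{lem:sum} vanishes, because $\langle u^2\rangle_1=u(0)^2=0$. This gives \eqref{eq:euclid}. The remaining logarithms add up to $\log(M/r)$.

For $q\ge2$, the smallest Dirichlet eigenvalue of a path with $q$ edges is $4\sin^2\frac\pi{2q}$. Therefore
\begin{equation}\label{eq:wirtinger}
\max_{\|u'\|_2=1}2\langle u^2\rangle_q=\omega_q .
\end{equation}
Since $r_j\ge r$ for $j<J$, the upper bound in \eqref{eq:twosided} follows. For the lower bound, take $u_*(x)=\frac{\sqrt2}\pi\sin\pi x$. It satisfies $\|u_*'\|_2=1$ and $2\langle u_*^2\rangle_q=2/\pi^2$ for every $q\ge2$.

If $r_1=q$, the terms with $j\ge2$ contribute $O(\log q)$, and \eqref{eq:wirtinger} applies to the term $j=1$.
\end{proof}

\subsection{Typical coprime sizes}

\begin{theorem}[\textbf{Two-term expansion}]\label{thm:typical}
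As $M\to\infty$, all but a vanishing proportion of the invertible residues $N\bmod M$ satisfy
\[
\Lambda=\frac2{\pi^2}\Big(\log\Big(2M\sin\frac{\pi a}M\Big)+\gamma\Big)+O\big((\log M)^{-1/2}\big).
\]
For a uniformly random invertible residue, $\frac{\pi^2}2\Lambda-\log M-\gamma$ converges in law to $\log(2\sin\pi Z)$, where $Z$ is uniform on $(0,1)$.
\end{theorem}

\begin{proof}
Write $\|x\|_{\mathbb Z}$ for the distance to the nearest integer, and define
\[
B(a)=\sum_{q=1}^{M-1}\frac1q\log^+\frac1{q\|qa/M\|_{\mathbb Z}} .
\]
We first show that $B$ is usually small. Fix $q$ and let $d=\gcd(q,M)$. As $a$ varies, each nonzero value $ld/M$ of $\|qa/M\|_{\mathbb Z}$ occurs at most $2d$ times. Since $\sum_{l\ge1}\log^+(x/l)\le x$, the logarithms add up over $a$ to at most $2M/q$. Hence $\sum_aB(a)\le4M$. The number of invertible residues is at least a constant times $M/\log\log M$. So $B(a)\le(\log M)^{1/4}$ for all but a vanishing proportion of them. Fix such an $a$.

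By \eqref{eq:approx} in the appendix, $\|r_j\xi\|_{\mathbb Z}\le1/r_{j-1}$. Thus $\sum_jr_j^{-1}\log(r_{j-1}/r_j)\le B(a)$. Also, $|\langle u^2\rangle_q-\|u\|_2^2|\le\|(u^2)'\|_1/q\le\|u'\|_2^2/q$. Lemma~\ref{lem:sum} now gives
\[
\big|Q(u)-2\log M\,\|u\|_2^2\big|\le E\|u'\|_2^2,\qquad E=O\big((\log M)^{1/4}\big).
\]
On $H_0^1$, the form $2\log M\,\|u\|_2^2$ has top eigenvector $u_*$ and spectral gap $G=\frac3{2\pi^2}\log M$. Up to sign, a unit vector is $u=\sqrt{1-z^2}\,u_*+zv$ with $0\le z\le1$ and $v$ a unit vector orthogonal to $u_*$. For large $M$,
\[
Q(u)\le Q(u_*)+2zE-z^2(G-2E)\le Q(u_*)+\frac{E^2}{G-2E}.
\]
Hence $\Lambda=Q(u_*)+O((\log M)^{-1/2})$. The Fourier series of $\log(2\sin\pi\xi)$, with summation by parts for its tail, gives
\[
\frac{\pi^2}2Q(u_*)=\sum_{k=1}^{M-1}\frac{1-\cos2\pi k\xi}k
=\log M+\gamma+\log(2\sin\pi\xi)+O\Big(\frac1{M\|\xi\|_{\mathbb Z}}\Big).
\]
The term $q=1$ of $B(a)$ shows that $\|\xi\|_{\mathbb Z}\ge\exp(-(\log M)^{1/4})$, so this error is negligible. The limit law follows because the reduced fractions $a/M$ equidistribute in $(0,1)$.
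\end{proof}

\section{Sizes with a Common Factor}\label{sec:gcd}

Let $M=gm$ and $N=gn$, where $g=\gcd(M,N)\ge2$. Now $\kappa_{\max}=\infty$. We ask how many eigenvalues a truncation must discard, and how well conditioned the remainder is. If $m=1$, then $\bH(\bPi^\uparrow)$ has $g=M$ zero eigenvalues, while $\lambda_{M+N-g}\ge1/N=\lambda_1/(n+1)$ for every coupling. So assume $m\ge2$, and write $h=\sum_{k=1}^{m-1}1/k$.

\begin{theorem}[\textbf{Only $g-1$ modes degenerate}]\label{thm:gcd}
We have $\tau_k(\bPi^\uparrow)=\infty$ for $k<g$, while
\[
\frac{mn}2\le\max_{\bPi\in\bU}\tau_g(\bPi)\le128\,mnh .
\]
In particular, $\lambda_1/\lambda_{M+N-g}\le128(m+n)^2h$ for every coupling. If $g\ge m-1$, the lower bound can be replaced by $mnh/6$.
\end{theorem}

\begin{proof}
The sequence $c_i$ has period $m$ and satisfies $c_i=c_{m-i}$. Moreover,
\begin{equation}\label{eq:cfacts}
c_i\ge\frac1{2m}\quad\text{if }m\nmid i,\qquad
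\sum_{i=1}^{m-1}\frac1{c_i}=\sum_{k=1}^{m-1}\frac{m^2}{k(m-k)}=2mh .
\end{equation}

\textbf{Upper bound.} Fix $\bPi\in\bU$. Call a set $A$ of rows a \emph{cluster} if $|A|=m$ and $\cut(A)<1/(4m)$. Distinct clusters $A,A'$ are disjoint. Otherwise $0<|A\cap A'|<m$ and $\cut(A\cap A')\le\cut(A)+\cut(A')<1/(2m)$, contrary to Lemma~\ref{lem:cut}(a).

In the subgraph induced on a cluster $A$, a set of size $0<i<m$ has cut at least $c_i-\cut(A)\ge c_i/2$. Let $\cE_A$ be the energy of this subgraph. By \eqref{eq:osc} and \eqref{eq:cfacts},
\begin{equation}\label{eq:cluster}
\big(\max_Af-\min_Af\big)^2\le4mh\,\cE_A(f).
\end{equation}

Put $\theta=1/(128m^2h)$. Let $V$ be the span of the eigenvectors of $\bS$ with eigenvalue at most $\theta$. Suppose that there are $b$ clusters, and choose one row in each. Let $V'\subset V$ be the subspace of vectors that vanish at the chosen rows, so that $\dim V\le\dim V'+b$.

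Let $f\in V'$ be a unit vector. By \eqref{eq:cluster}, the sum of $f_i^2$ over the rows in clusters is at most $4m^2h\theta=\frac1{32}$.

Next apply \eqref{eq:osc} to $|f|$, whose energy is at most $\theta$, and let $A_i$ be the corresponding sets. If $A_m$ is a cluster, it contains a zero of $f$. Then $|f|_{(m)}=0$ and $\|f\|_\infty^2\le2mh\theta$. If $A_m$ is not a cluster, then
\[
\sum_{i<2m}\frac1{\cut(A_i)}\le4mh+4m\le8mh,\qquad |f|_{(2m)}\le\frac1{\sqrt{2m}} .
\]
In both cases,
\[
\|f\|_\infty^2\le\Big(\frac1{\sqrt{2m}}+\sqrt{8mh\theta}\Big)^2=\frac1m\Big(\frac1{\sqrt2}+\frac14\Big)^2\le\frac{31}{32m}.
\]

Consider the orthogonal projection onto $V'$. By the last inequality, each of its diagonal entries is at most $31/(32m)$. Summing the bound $\frac1{32}$ over an orthonormal basis of $V'$ shows that the diagonal entries outside the clusters add up to at least $\frac{31}{32}\dim V'$. There are $(g-b)m$ such entries, so $\dim V'\le g-b$. Hence $\dim V\le g$ and $s_g>\theta$. The upper bounds follow from \eqref{eq:s} and \eqref{eq:kappatau}.

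\textbf{Lower bounds.} The graph of $\bPi^\uparrow$ consists of $g$ disjoint copies of the path for the sizes $(m,n)$. Thus $\tau_k=\infty$ for $k<g$, and $\tau_g=mn\Lambda(m,n)\ge mn/2$. This also proves the last assertion when $h\le3$.

Assume $h>3$ and $g\ge m-1$. Take the submatrix of $\bPi^\uparrow$ formed by its first $m-1$ rows and its first $\lfloor(m-1)N/M\rfloor$ columns. All its columns, and its first $m-2$ rows, carry their full mass. Since $(g+1)(m-1)\le M$, we can place $g+1$ copies on disjoint sets of rows and columns. Complete the result to an element of $\bU$ by coupling the remaining masses arbitrarily. In each copy, rows $1,\dots,m-2$ have exactly the edges of the path.

On one copy, let $f=1$ on the first $\lceil m/2\rceil$ rows, let $f=0$ at row $m-1$, and interpolate harmonically along the path. Extend $f$ by zero. Then $\|f\|_2^2\ge m/2$, and by symmetry and \eqref{eq:cfacts},
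\[
\frac1{\cE(f)}=\sum_{i=\lceil m/2\rceil}^{m-2}\frac1{c_i}\ge mh-2m\ge\frac{mh}3 .
\]
The $g+1$ functions obtained in this way have disjoint supports with no edges between them. Hence $s_g\le6/(m^2h)$, that is, $\tau_g\ge mnh/6$.
\end{proof}

\section{Application to the Sinkhorn Algorithm}\label{sec:sinkhorn}

We return to coprime sizes. For a nonnegative matrix $\bP$ of total mass one, let
\[
\err(\bP)=\|\bP\one_N-\mu\|_1+\|\bP^\top\one_M-\nu\|_1 .
\]

\subsection{Conditioning under early stopping}
The perturbation bound in \cite[Section 4.2]{LLTY} requires the distance from $\bP$ to the unknown $\bPi^*$. For coprime sizes, the computable quantity $\err(\bP)$ is enough.

\begin{proposition}[\textbf{Approximate marginals}]\label{prop:early}
Suppose that $\err(\bP)\le2t/(MN)$ with $0\le t<1$. Then there is $\bPi\in\bU$ with $\bP\ge(1-t)\bPi$ entrywise, and
\[
\kappa(\bH(\bP))\le\frac{1+t/(M+N)}{1-t}\,\kappa_{\max}.
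\]
No finite bound holds for $t=1$.
\end{proposition}

\begin{proof}
By the max-flow min-cut theorem, $\bPi$ exists provided that
\[
\bP(A\times B^c)\ge(1-t)\big(\mu(A)-\nu(B)\big)
\]
for all sets $A$ of rows and $B$ of columns. If $\mu(A)-\nu(B)$ is positive, it is at least $1/(MN)$. The left side is at least $\mu(A)-\nu(B)-\frac12\err(\bP)$, so the condition holds.

The quadratic form of $\bH(\bP)$ is $\sum_{ij}P_{ij}(x_i+x'_j)^2$. Hence $\bH(\bP)\succeq(1-t)\bH(\bPi)$, which bounds $\lambda_{M+N-1}$ from below. By Cauchy--Schwarz, $\lambda_1(\bH(\bP))$ is at most the largest row sum plus the largest column sum. This is at most $\frac1M+\frac1N+\frac t{MN}$, and the bound on $\kappa$ follows.

For $t=1$, write $aN-jM=1$. Couple the first $a$ rows to the first $j$ columns, and the other rows to the other columns, using two constant blocks with exact row sums. This matrix has error $2/(MN)$ and disconnected support, so its condition number is infinite.
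\end{proof}

\subsection{A linear rate independent of the cost}
Let $\bC\ge0$ be any cost matrix. Starting from $(e^{-C_{ij}/\epsilon})$, the Sinkhorn algorithm normalizes rows and columns in turn. Let $\bP^{(l)}$ be the matrix after $l\ge1$ normalizations, and put $e_l=\err(\bP^{(l)})$. One marginal of $\bP^{(l)}$ is exact. Let $\Delta_l$ be the divergence between the other marginal and its target, measured by
\begin{equation}\label{eq:jeff}
\Delta(p,q)=\KL(p,q)+\KL(q,p)=\int_0^1\sum_i\frac{(p_i-q_i)^2}{(1-z)p_i+zq_i}\,dz .
\end{equation}

\begin{theorem}[\textbf{Uniform linear convergence}]\label{thm:sinkhorn}
Let $M,N$ be coprime. If $e_{l_0}\le2t/(MN)$ with $t<1$, then
\begin{equation}\label{eq:contract}
\Delta_{l+1}\le\Big(1-\frac{1-t}{1+t/M}\cdot\frac1{MN\Lambda}\Big)\Delta_l\qquad\text{for all }l\ge l_0 .
\end{equation}
Consequently, for $0<\delta<1$, we have $e_l\le\delta$ whenever
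\[
l\ge1+8MN\frac{\|\bC\|_\infty}\epsilon+5MN\Lambda\log\frac1\delta .
\]
\end{theorem}

\begin{proof}
\textbf{Contraction.} Suppose that $\bP^{(l)}$ has marginals $(p,\nu)$ and $\bP^{(l+1)}$ has marginals $(\mu,q)$. The row-stochastic matrix $\mathbf K=\diag(p)^{-1}\bP^{(l)}$ sends $p$ to $\nu$ and $\mu$ to $q$. In particular, $e_{l+1}\le e_l$.

For $z\in[0,1]$, put $p^z=(1-z)p+z\mu$ and $\bP^z=\diag(p^z)\mathbf K$. This matrix is a convex combination of the two iterates, so $\err(\bP^z)\le2t/(MN)$. Proposition~\ref{prop:early} gives $\bP^z\ge(1-t)\bPi$ for some $\bPi\in\bU$. Also, each marginal of $\bP^z$ is entrywise at most $1+t/M$ times the uniform one.

Let $(X,Y)$ have law $\bP^z$. For any function $f$ on the rows, Theorem~\ref{thm:worst} gives
\begin{align*}
\mathbb E\Var(f(X)\mid Y)&=\min_{f'}\sum_{ij}P^z_{ij}(f_i-f'_j)^2\ge(1-t)\min_{f'}\sum_{ij}\Pi_{ij}(f_i-f'_j)^2\\
&\ge\frac{1-t}{\tau_1(\bPi)}\Var_\mu(f)\ge\frac{1-t}{(1+t/M)MN\Lambda}\Var f(X).
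\end{align*}
Thus $\Var\mathbb E[f(X)\mid Y]$ is at most $\Var f(X)$ times the factor in \eqref{eq:contract}. Take $f=(\mu-p)/p^z$. These two variances are then the integrands in \eqref{eq:jeff} for $\Delta(\nu,q)$ and $\Delta(p,\mu)$, respectively. Integrating over $z$ proves \eqref{eq:contract}. Column steps are identical, because $\bPi$ and $\bPi^\top$ have the same second singular value.

\textbf{Initial phase.} We use the argument of \cite{DGK}. Let $L=\|\bC\|_\infty/\epsilon$ and $D_l=\KL(\bPi^*,\bP^{(l)})$. Both $\bPi^*$ and $\bP^{(l)}$ have the form $\exp(u_i+v_j-C_{ij}/\epsilon)$. Since the target marginals are uniform, the normalization formulas show that $u$ and $v$ have oscillation at most $L$. Therefore
\[
D_l\le\sum_{ij}\big(\Pi^*_{ij}-P^{(l)}_{ij}\big)\log\frac{\Pi^*_{ij}}{P^{(l)}_{ij}}\le Le_l .
\]
For a row step, Pinsker's inequality gives $D_l-D_{l+1}=\KL(\mu,p)\ge e_l^2/2$, and likewise for a column step. So at most $8L/x$ indices satisfy $x/2<e_l\le x$. Summing over $x=2^k/(MN)$ with $k\ge1$, we find $l_0\le1+8MNL$ with $e_{l_0}\le1/(MN)$.

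At this point the marginals are within relative error $\frac14$ of uniform, so $\Delta_{l_0}\le1$. Pinsker's inequality and \eqref{eq:contract} with $t=\frac12$ yield
\[
e_l^2\le\Delta_l\le\exp\Big(-\frac{2(l-l_0)}{5MN\Lambda}\Big),
\]
which proves the iteration count.
\end{proof}

The factor in \eqref{eq:contract} is optimal as $t\to0$. For a small rescaling of a positive $\bPi\in\bU$ along its second singular vector, the ratio of the two variances above tends to $1-1/\tau_1(\bPi)$. By Theorem~\ref{thm:worst}, $\tau_1(\bPi)$ can be arbitrarily close to $MN\Lambda$. For the same reason, no cost-independent contraction factor smaller than one exists when $\gcd(M,N)>1$.

\section{Conclusion}

For uniform weights, the worst conditioning of the EOT linear system is set by the arithmetic of the two sample sizes. Their greatest common divisor counts the eigenvalues that can vanish. For coprime sizes, Euclid's algorithm gives the largest condition number and the slowest Sinkhorn rate, and $N\equiv\pm1\pmod M$ minimizes the factor $\Lambda$ in both. Deleting one point from one of two equal-size clouds reaches this case, at the price of changing that marginal by $1/N$ in total variation. These bounds concern $\bH$; the explicit factor $1/\epsilon$ in the Hessian formula of \cite{LLTY} remains.

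Clouds on a line always approach the worst case as $\epsilon\to0$. For generic clouds in higher dimension with $N=M+1$, Theorem~\ref{thm:pm1} places the limit of $\tau_1$ between $N$ and $MN/2$. Its order for random clouds is left open.

\appendix
\section{Proof of Lemma \ref{lem:sum}}\label{app}

\begin{proof}
\textbf{Step 1: the remainders are good denominators for $\xi$.} This is the classical reversal property of continued fractions, and we include the argument. Let $b_j=\lfloor r_{j-1}/r_j\rfloor$, $x_0=0$, $x_1=1$ and $x_{j+1}=x_{j-1}+b_jx_j$. The vectors $\mathbf v_j=(r_j,(-1)^{j-1}x_j)$ satisfy $\mathbf v_{j+1}=\mathbf v_{j-1}-b_j\mathbf v_j$.

The pair $\mathbf v_0,\mathbf v_1$ is a basis of the lattice $\{(k,x)\in\mathbb Z^2:ak\equiv x\pmod M\}$. Hence so is every consecutive pair. It follows that $r_{j-1}x_j+r_jx_{j-1}=M$ and that $\mathbf v_j$ is primitive in this lattice. Write $ar_j-p_jM=(-1)^{j-1}x_j$. For $1\le j\le J$ we obtain
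\begin{equation}\label{eq:approx}
\gcd(p_j,r_j)=1,\qquad\Big|\xi-\frac{p_j}{r_j}\Big|=\frac{x_j}{Mr_j}\le\frac1{r_jr_{j-1}} .
\end{equation}

\textbf{Step 2: short sums.} Put $\phi(x)=\frac12(u(x)^2+u(-x)^2)$, so that $Q(u)=2\sum_{k=1}^{M-1}\phi(k\xi)/k$ and $\langle\phi\rangle_q=\langle u^2\rangle_q$. Since $\|u\|_\infty\le\frac12$, we have $0\le\phi\le\frac14$ and $\|\phi'\|_1\le\|\phi'\|_2\le1$ over a period.

By \eqref{eq:approx}, any $r_i$ consecutive points $k\xi$ lie one in each arc of some partition of the circle into $r_i$ equal arcs. The sum of $\phi$ over them is therefore within $1$ of $r_i\int\phi$; this is the Denjoy--Koksma inequality. In the same way, $|\langle\phi\rangle_q-\int\phi|\le1/q$.

An interval $I$ of fewer than $r_j$ integers splits greedily into at most $b_i$ intervals of length $r_i$ for each $j<i\le J$. With $\beta_j=\sum_{j<i\le J}b_i$, it follows that
\begin{equation}\label{eq:short}
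\Big|\sum_{k\in I}\big(\phi(k\xi)-\langle\phi\rangle_{r_j}\big)\Big|\le\beta_j+1 .
\end{equation}

\textbf{Step 3: one scale.} Fix $j$, and write $q=r_j$ and $q'=r_{j-1}$. For $q\le K<q'$, set
\[
F(K)=\sum_{k=q}^K\big(\phi(k\xi)-\langle\phi\rangle_q\big).
\]
Consider $q$ consecutive indices $k$ in this sum. The points $kp_j/q$ run through all multiples of $1/q$ modulo one. The points $k\xi$ are displaced from them in a common direction, by at most $K/(qq')<1/q$. The displacement arcs are thus disjoint and have total length at most $K/q'$. By Cauchy--Schwarz, these indices contribute at most $\sqrt{K/q'}$ in absolute value.

The sum $F(K)$ consists of at most $K/q$ such groups and a remainder covered by \eqref{eq:short}. Hence
\[
|F(K)|\le\frac{K^{3/2}}{q\sqrt{q'}}+\beta_j+1 .
\]
Summation by parts gives
\[
\Big|\sum_{k=q}^{q'-1}\frac{\phi(k\xi)-\langle\phi\rangle_q}k\Big|
=\Big|\frac{F(q'-1)}{q'}+\sum_{K=q}^{q'-1}\frac{F(K)}{K(K+1)}\Big|\le\frac{\beta_j+4}q .
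\]
Since $\sum_{k=q}^{q'-1}1/k$ is within $1/q$ of $\log(q'/q)$, we conclude that
\[
\Big|\sum_{k=r_j}^{r_{j-1}-1}\frac{\phi(k\xi)}k-\log\frac{r_{j-1}}{r_j}\,\langle\phi\rangle_{r_j}\Big|\le\frac{\beta_j+5}{r_j}.
\]

\textbf{Step 4: all scales.} The ranges $r_j\le k<r_{j-1}$ partition $\{1,\dots,M-1\}$. Because $r_{j-2}\ge2r_j$, we have $\sum_{j\le i}1/r_j\le4/r_i$ for each $i$. In particular, $\sum_j1/r_j\le4$, and
\[
\sum_j\frac{\beta_j}{r_j}=\sum_ib_i\sum_{1\le j<i}\frac1{r_j}\le\sum_i\frac{4b_i}{r_{i-1}}\le\sum_i\frac4{r_i}\le16 .
\]
The total error is therefore bounded by an absolute constant.
\end{proof}

\end{document}
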